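# The Price of Side Information in Post-Selection Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm satisfies *post hoc generalization* if its output does not help an analyst find a statistical query that overfits the sample. Nissim, Smith, Steinke, Stemmer and Ullman showed that this property can fail under composition. Their examples use $O(\log n)$ specially built algorithms with long outputs, or two such algorithms under a cryptographic assumption.

We determine how little it takes to cause such a failure. Releasing $b$ more bits about the sample multiplies the expected generalization error by $O(2^{b/2})$, and this bound is tight. The harmful release can be an ordinary statistic. One exact count can raise the error from the optimal $O(n^{-1/2})$ to $\Theta(n^{-1/4})$, and two counts can raise it to a constant. So can a differentially private histogram with privacy parameter $O(\sqrt{\log n/n})$. Finally, we characterize the worst-case effect of every deterministic statistic, up to constant factors in the error and the sample size. All of the results are unconditional.

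## 1 Introduction

Suppose that a study is run on a sample $X$ of $n$ independent records from a population $P$, and that its output is guaranteed not to lead later analysts into overfitting. Someone else then publishes a small table describing the same sample. How much of the guarantee is left?

The answer is known for guarantees that come from bounding the information in the output [DFH+15b, RZ16]: another $b$ bits add $O(\sqrt{b/n})$ to the bound on the error. We ask what is left if all we know is the guarantee itself.

A *query* is a function $q:\mathcal X\to[-1,1]$. We write $q(X)$ for its sample mean, $q(P)$ for its population mean, and $\Delta_P(q)=q(X)-q(P)$. An *analyst* maps each output $y$ of an algorithm to a query $q_y$.

**Definition 1.1** (Post Hoc Generalization [CLN+16]). An algorithm $M$ is *$(\varepsilon,\delta)$-post hoc generalizing* if $\Pr[|\Delta_P(q_Y)|>\varepsilon]\le\delta$ for every population $P$ and every analyst, where $X\sim P^{\otimes n}$ and $Y=M(X)$. Its *error* is
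$$\operatorname{err}(M)=\sup_{P,\ \text{analyst}}\mathbb E\,|\Delta_P(q_Y)|.$$

We write $\operatorname{err}(M,h)$ for the error of the algorithm that releases both $M(X)$ and $h(X)$. Sampling error alone forces $\operatorname{err}(M)=\Omega(1/\sqrt n)$. By averaging, randomized analysts do no better than deterministic ones. Throughout, $n$ is sufficiently large, and domains and output sets are finite, except for the output of the Laplace mechanism.

Nissim et al. [NSS+18, Section 4] constructed $O(\log n)$ algorithms, each post hoc generalizing with $\varepsilon=O(\sqrt{\log(n/\delta)/n^{.999}})$, whose composition is not $(1.999,.999)$-post hoc generalizing. Assuming pseudorandom generators, they reduced the number to two, for efficient analysts and polynomially small $\delta$. Every algorithm in these examples depends on the order of the records and outputs $n^{\Omega(1)}$ bits. The examples therefore leave open that post hoc generalization survives the company of short, standard, or differentially private releases. We show that it does not, and we find the rate at which it degrades.

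### 1.1 Our Results

In all of our examples, the two algorithms share no coins and neither sees the output of the other. We call an algorithm *symmetric* if it ignores the order of the records.

#### 1.1.1 A Tight Bound for Short Releases

An analyst can guess $b$ bits, so revealing them multiplies the error by at most $2^b$. The right factor is the square root of this one.

**Theorem 1.2.**

1. *Let $Z$ be any $b$-bit release, which may depend on the sample and on the output and coins of $M$. Then $\operatorname{err}(M,Z)\le 1.79\cdot2^{b/2}\operatorname{err}(M)$.*
2. *For every $b$ and every $\varepsilon\in[5/\sqrt n,1]$, there are an algorithm $M$ and a deterministic $b$-bit statistic $h$ such that*
$$\operatorname{err}(M)\le\varepsilon\qquad\text{and}\qquad \operatorname{err}(M,h)=\Omega\big(\min\{1,2^{b/2}\varepsilon\}\big).$$
*Both are symmetric, run in polynomial time, and take records of $O(\log n)$ bits.*

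Thus $\log_2 n-O(1)$ bits are necessary, and $\log_2 n$ bits are sufficient, to turn optimal error into constant error.

#### 1.1.2 Composition with Standard Statistics

Let $h$ be a deterministic statistic of $n$ records from $\mathcal X$. For $N\ge n$, define its *damage* as
$$\operatorname{dam}_N(h,\varepsilon)=\sup\{\operatorname{err}(M,h):\operatorname{err}(M)\le\varepsilon\}.$$
Here $M$ takes $N$ records from $\mathcal X\times\mathcal U$ for any finite $\mathcal U$, and $h$ reads the $\mathcal X$-parts of the first $n$ records. In other words, the records may have attributes that $h$ ignores. The main case is $N=n$.

**Theorem 1.3.** *The following bounds hold for every $\varepsilon\in[5/\sqrt n,1]$.*

| Statistic $h$ | $\operatorname{dam}_n(h,\varepsilon)$ |
|---|---|
| The minimum, for $\mathcal X=[n^3]$ | $\Theta(\varepsilon)$ |
| The number of 1s, for $\mathcal X=\{0,1\}$ | $\Theta(\min\{1,n^{1/4}\varepsilon\})$ |
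| The numbers of 1s and of 2s, for $\mathcal X=\{0,1,2\}$ | $\Theta(1)$ |
| The lower and upper quartiles, for $\mathcal X=[n^3]$ | $\Theta(1)$ |

Adding noise need not help. The *Laplace histogram* of an attribute adds independent Laplace noise of scale $2/\eta$ to each of its counts, and it is $\eta$-differentially private [DMNS06].

**Theorem 1.4.** *There are a symmetric polynomial-time algorithm $M$ on records of $O(\log n)$ bits, an attribute with $O(\log n)$ values, and a parameter $\eta=O(\sqrt{\log n/n})$ such that*

1. *$M$ and the $\eta$-private Laplace histogram of this attribute are each $(O(\sqrt{\log n/n}),n^{-100})$-post hoc generalizing, but*
2. *their composition is not $(1.999,.999)$-post hoc generalizing.*

Compared with the two-algorithm theorem of [NSS+18], this needs no cryptographic assumption, holds against unbounded analysts, and has the optimal generalization rate. The value of $\eta$ is the smallest possible up to a constant factor (Section 4.2).

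#### 1.1.3 Which Statistics Cause Damage

Entropy does not explain Theorem 1.3: under uniform populations, the minimum has about twice the entropy of two counts. What matters is whether the sample can certify that $h$ is hard to predict, whichever population it came from.

A *test* is a randomized algorithm that accepts or rejects a sample in $\mathcal X^N$. Given a test, let
$$p_z(P)=\Pr_{X\sim P^{\otimes N}}[\text{the test accepts and }h(X)=z].$$
Then $\sum_zp_z(P)^2$ is the probability that two independent samples are both accepted and agree on $h$. Consider the tests for which this probability is at most $\varepsilon^2$ under *every* population. The *unpredictability* $\operatorname{unp}_N(h,\varepsilon)$ is the supremum of the acceptance probability, over these tests and over all populations.

**Theorem 1.5.** *For every deterministic statistic $h$, every $N\ge n$, and every $\varepsilon\in[5/\sqrt N,1]$,*

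1. $\operatorname{dam}_N(h,\varepsilon)\le3\operatorname{unp}_{N+\lceil1/\varepsilon^2\rceil}(h,\varepsilon)\le 3\operatorname{unp}_{2N}(h,\varepsilon)$,
2. $\operatorname{unp}_N(h,\varepsilon)\le34\operatorname{dam}_{2N}(h,\varepsilon)$, *and*
3. $\operatorname{unp}_N(h,\varepsilon)\le17\operatorname{dam}_N(h,\sqrt\varepsilon)$.

All of our lower bounds come from one construction, which is artificial, as are those of [NSS+18]. It publishes a random query for each possible value of $h$, and biases the query indexed by the true value toward the sample. The difficulty is that the other queries must conceal this one under every population, although the analyst knows the population and the algorithm does not. When the population is concentrated, the biased query stands out. We show that it suffices to withhold the bias whenever two records coincide.

### 1.2 Related Work

The closest work is [NSS+18], from which we take the idea of using the sample as a key shared by two algorithms. Cohen and Nissim [CN20] use a key extracted from the sample to show that security against predicate singling out fails to compose for two mechanisms. They also break that notion with $\omega(\log n)$ counts. Earlier, Dwork and Naor [DN10] used the useful output of a mechanism as a key to a secret held in auxiliary information. These arguments encrypt the secret, so their information-theoretic versions need a key as long as what it hides. Here, $\log_2 n$ bits unlock a query that is correlated with all $n$ records.

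Rogers et al. [RRST16] show that an algorithm with short output, followed by an adaptively chosen approximately private one, can fail to generalize. Theorem 1.4 uses pure differential privacy and no adaptivity. On the positive side, max-information composes [DFH+15b]. So does local statistical stability, provided that it holds for the posterior distributions created by earlier outputs [LS19]. Our upper bounds assume only Definition 1.1.

Hiding an object among random decoys is a familiar device, for example in the fuzzy vault [JS06]. We borrow the word *lock* from an analogous effect in quantum information [DHL+04]. The coloring in Section 4.2 is a secure sketch in the sense of [DORS08].

## 2 Upper Bounds for Composition

### 2.1 Short Releases

We use Grothendieck's inequality, with Krivine's bound $K_G<1.79$ [Kri79]. It states that for every real matrix $(a_{rc})$ and all vectors $u_r,v_c$ of Euclidean norm at most 1,
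$$\sum_{r,c}a_{rc}\langle u_r,v_c\rangle\le K_G\max_{s_r,t_c\in\{\pm1\}}\sum_{r,c}a_{rc}s_rt_c .$$

**Lemma 2.1.** *Let $X\sim P^{\otimes n}$ and $Y=M(X)$. Let $q_{y,z}$ be queries, with $z$ ranging over a finite set, and suppose $\sum_zc_z^2\le1$. Then*
$$\mathbb E\max_z|c_z\Delta_P(q_{Y,z})|\le K_G\operatorname{err}(M).$$

*Proof.* Index the rows of a matrix by pairs $(x,y)$ of a sample and an output, and the columns by pairs $(y',v)$ of an output and a record. With $\hat P_x$ the empirical distribution of $x$, let the entries be
$$\Pr[X=x,Y=y]\cdot\mathbf 1[y=y']\cdot(\hat P_x(v)-P(v)).$$
A choice of column signs defines an analyst, $q_y(v)=t_{(y,v)}$. So the maximum in Grothendieck's inequality is at most $\operatorname{err}(M)$.

Give column $(y,v)$ the vector $(c_zq_{y,z}(v))_z$, which has norm at most 1. Give row $(x,y)$ the signed coordinate vector that selects the largest value of $|c_z(q_{y,z}(x)-q_{y,z}(P))|$. The left side of Grothendieck's inequality is then the expectation in the lemma. ∎

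Taking $c_z=2^{-b/2}$ proves part 1 of Theorem 1.2.

### 2.2 One Count and the Minimum

The next two claims apply the guarantee of $M$ to populations close to the true one.

**Claim 2.2.** *If $\operatorname{err}(M)\le\varepsilon$ and $Z$ counts the 1s of a binary attribute, then $\operatorname{err}(M,Z)=O(n^{1/4}\varepsilon+n^{-1/2})$.*

*Proof.* Let $p$ be the probability of a 1 under $P$. We may assume $0<p<1$. For an integer $r\ge0$, let $I_r$ be the set of possible counts in $[np+r\sqrt n,\ np+(r+1)\sqrt n)$. If $I_r$ is nonempty, rescale the two parts of $P$ to obtain a population $P_r$ in which a 1 has probability $p_r=p+r/\sqrt n$. Its total variation distance from $P$ is $r/\sqrt n$.

The ratio $P^{\otimes n}(x)/P_r^{\otimes n}(x)$ is a nonincreasing function of the count. For counts in $I_r$ it is therefore at most $\exp(-n\,\mathrm{KL}(p_r\|p))\le e^{-2r^2}$, by Pinsker's inequality. Lemma 2.1, applied to $P_r$ and the at most $\sqrt n+1$ values in $I_r$, gives
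$$\mathbb E\big[\mathbf 1_{Z\in I_r}|\Delta_P(q_{Y,Z})|\big]\le e^{-2r^2}\Big(K_G\,\varepsilon\sqrt{\sqrt n+1}+\frac{2r}{\sqrt n}\Big).$$
Sum over $r$, and treat the counts below $np$ symmetrically. ∎

**Claim 2.3.** *If $\operatorname{err}(M)\le\varepsilon$ and $Z$ is the minimum of an ordered attribute, then $\operatorname{err}(M,Z)\le5\varepsilon+4/n$.*

*Proof.* Fix a value $z$ of positive probability. Let $Q$ be $P$ conditioned on the attribute being at least $z$, and let $\alpha$ be the probability under $Q$ that it equals $z$. Rescale $Q$ to a population $P_z$ in which this probability is $\max\{\alpha,1/n\}$.

Given $Z=z$, the sample is drawn from $Q^{\otimes n}$ conditioned on containing the value $z$. This event has probability at least $(1-1/e)\min\{1,n\alpha\}$. If $\alpha<1/n$, a sample $x$ containing the value $c\ge1$ times satisfies
$$Q^{\otimes n}(x)/P_z^{\otimes n}(x)\le(n\alpha)^c(1-1/n)^{-(n-c)}\le en\alpha .$$
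So for every $\alpha$, the conditional law of $X$ is at most $5P_z^{\otimes n}$ pointwise. Hence $\mathbb E[|\Delta_{P_z}(q_{Y,z})|\mid Z=z]\le5\varepsilon$.

The total variation distance between $P_z$ and $P$ is at most $P(\text{attribute}<z)+1/n$. Its expectation over $z=Z$ is at most $2/n$, because a fresh record lies below all $n$ others with probability at most $1/(n+1)$. Replacing $P_z$ by $P$ thus costs at most $4/n$. ∎

## 3 Locking an Overfitting Query

### 3.1 The Construction

**Definition 3.1.** A *key* is a randomized map $J:\mathcal X^n\to\mathcal J\cup\{\bot\}$ that returns $\bot$ on every sample with a repeated record. It is a *$\kappa$-key* if $\Pr_{X\sim P^{\otimes n}}[J=j]\le\kappa$ for every population $P$ and every $j\in\mathcal J$.

Let $\xi\ge0$ be a random variable with mean 1. Its size-biased version $\xi^*$ is given by $\Pr[\xi^*=t]=t\Pr[\xi=t]$.

> **Algorithm** $\mathtt{Lock}$
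>
> **Input:** a sample $X\in\mathcal X^n$.
>
> 1. Compute the key $J$.
> 2. For each $j\in\mathcal J$ and $v\in\mathcal X$ independently, let $f_j(v)$ be a copy of $\xi^*$ if $j=J$ and $v$ occurs in $X$, and a copy of $\xi$ otherwise.
> 3. Return the tables $Y=(f_j)_{j\in\mathcal J}$.

In the *soft lock*, $\xi$ is uniform on $\{15/16,17/16\}$, and we write $f_j=1+s_j/16$ with $s_j:\mathcal X\to\{\pm1\}$. In the *hard lock*, $\xi$ equals $1/\gamma$ with probability $\gamma=10^{-4}$, and 0 otherwise.

**Theorem 3.2.** *Let $J$ be a $\kappa$-key, and let $L=|\mathcal J|$.*

1. *The soft lock has error at most $4/\sqrt n+\sqrt\kappa/10$.*
2. *There is an absolute constant $C$ such that, if $0<\delta<1/2$ and $\kappa\le\delta^C/n$, then the hard lock is $(C\sqrt{\ln(L/\delta)/n},\,\delta)$-post hoc generalizing.*

We begin with two claims used in both parts. Fix a population $P$ and an analyst. Inner products of functions on $\mathcal X$ are taken in $L^2(P)$. Let $\nu$ be the law of $Y$ when every entry is a copy of $\xi$, and let $f$ denote a single table with this law. Define
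$$m_f=f(P)^n,\qquad P_f(v)=\frac{f(v)P(v)}{f(P)},\qquad w_j(f)=m_f\Pr_{X\sim P_f^{\otimes n}}[J=j],\qquad W(f)=\sum_{j\in\mathcal J}w_j(f),$$
with $P_f=P$ if $f(P)=0$. Let $\pi(P)$ be the probability that $n$ draws from $P$ are distinct. Since $P_f$ is itself a population,
$$w_j(f)\le\kappa\,m_f\qquad\text{and}\qquad W(f)\le m_f\,\pi(P_f).\tag{1}$$
For a query $q$, the function $\bar q=q-q(P)$ has norm at most 1, and when $f(P)>0$,
$$q(P_f)-q(P)=\langle\bar q,f-1\rangle/f(P).\tag{2}$$

The first claim says that biasing a table toward the sample is equivalent to biasing the population toward the table.

**Claim 3.3.** *For $j\in\mathcal J$ and $y=(f_i)_{i\in\mathcal J}$,*
$$\Pr[X=x,J=j,Y=y]=\nu(y)\,m_{f_j}\,P_{f_j}^{\otimes n}(x)\,\Pr[J(x)=j].$$
*In particular, $\Pr[J=j,Y=y]=\nu(y)w_j(f_j)$. Also, $\Pr[X=x,J=\bot,Y=y]\le\nu(y)P^{\otimes n}(x)$.*

*Proof.* If $J=j$, the records are distinct, so $y$ has conditional probability $\nu(y)\prod_if_j(x_i)$. Multiplying $\prod_if_j(x_i)$ by $P^{\otimes n}(x)$ gives $m_{f_j}P_{f_j}^{\otimes n}(x)$. If $J=\bot$, the conditional law of $Y$ is $\nu$. ∎

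The second claim shows that one parameter controls both the fluctuations of $m_f$ and the probability of a repeated record. Let
$$\lambda_v=nP(v),\qquad\Psi=\Psi(P)=\sum_v\min\{\lambda_v,\lambda_v^2\}.$$

**Claim 3.4.**

1. $\pi(P)\le2e^{-\Psi/4}$.
2. *If the $\zeta_v$ are independent with mean zero and $|\zeta_v|\le R$, then $\mathbb E\exp(\sum_v\lambda_v\zeta_v)\le\exp(\max\{R,R^2\}\Psi)$.*
3. $\big(\sum_vP(v)^2\big)^{1/2}\le(1+\Psi)/n$.

*Proof.* Take a sample whose size is Poisson with mean $n$. Its size is at most $n$ with probability at least $1/2$, and its multiplicities are independent Poisson variables with means $\lambda_v$. Hence $\pi(P)/2\le\prod_v(1+\lambda_v)e^{-\lambda_v}$. Part 1 follows from
$$\lambda-\ln(1+\lambda)=\int_0^\lambda\frac{t\,dt}{1+t}\ge\frac14\min\{\lambda,\lambda^2\}.$$
For part 2, boundedness and Hoeffding's lemma give $\ln\mathbb Ee^{\lambda\zeta_v}\le\min\{R\lambda,R^2\lambda^2/2\}$. For part 3, splitting at $\lambda_v=1$ gives $\sum_v\lambda_v^2\le\Psi+\Psi^2$. ∎

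We can apply part 2 to $m_f$, because $t\le e^{t-1}$ implies
$$m_f^2\le\exp\Big(\sum_v\lambda_v\cdot2(f(v)-1)\Big).\tag{3}$$

### 3.2 Proof for the Soft Lock

By (3) and Claim 3.4, $\mathbb E\,m_f^2\le e^{\Psi/8}$. We also have $\frac{15}{17}P\le P_f\le\frac{17}{15}P$, so $\Psi(P_f)\ge\Psi/2$ and $\pi(P_f)\le2e^{-\Psi/8}$. Together with (1), this gives
$$\mathbb E[m_fW(f)]\le2\qquad\text{and}\qquad\mathbb E[W(f)^2]\le\mathbb E[m_f^2\,\pi(P_f)^2]\le4e^{-\Psi/8}.\tag{4}$$
On the event $J\ne\bot$, split $\Delta_P(q_Y)$ into a bias and a sampling error:
$$B=q_Y(P_{f_J})-q_Y(P),\qquad D=q_Y(X)-q_Y(P_{f_J}).$$
Set $B=D=0$ when $J=\bot$.

**Step 1: The bias is small.** Let $\rho=\sum_j\mathbb E[w_j(f)^2]$. By Claim 3.3 and (2),
$$\mathbb E|B|\le\frac1{15}\,\mathbb E_\nu\sum_jw_j(f_j)\,|\langle\bar q_Y,s_j\rangle|\le\frac1{15}\Big(\mathbb E_\nu\sum_{j,j'}w_j(f_j)\,w_{j'}(f_{j'})\,|\langle s_j,s_{j'}\rangle|\Big)^{1/2}.$$
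For the second inequality, write the sum as $\langle\bar q_Y,\sum_j\pm w_j(f_j)s_j\rangle$ and apply Cauchy–Schwarz and Jensen's inequality.

The terms with $j=j'$ contribute $\rho$. For $j\ne j'$, the pair $(f_j,f_{j'})$ is distributed as two independent tables $f=1+s/16$ and $f'=1+s'/16$. By Cauchy–Schwarz, (4) and Claim 3.4, these terms contribute at most
$$\mathbb E\big[W(f)W(f')|\langle s,s'\rangle|\big]\le\mathbb E[W(f)^2]\Big(\sum_vP(v)^2\Big)^{1/2}\le\frac{4(1+\Psi)e^{-\Psi/8}}n\le\frac{14}n .$$
Hence $\mathbb E|B|\le\sqrt\rho/15+1/(4\sqrt n)$.

**Step 2: The sampling error is small.** A union bound over the keys would lose a factor of $\sqrt{\log L}$. To avoid this, we express the main part of $D^2$ as a linear function of $q_Y\otimes q_Y$ in the Hilbert space $H=L^2(P\otimes P)$.

For $\phi\in H$, let $\phi^f$ be $\phi$ centered in each argument with respect to $P_f$, and put
$$U_f(\phi)=\frac1{n^2}\sum_{i\ne i'}\phi^f(X_i,X_{i'}).$$
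Under $X\sim P_f^{\otimes n}$, terms with different unordered pairs $\{i,i'\}$ are orthogonal, and centering does not increase the norm. Therefore
$$\mathbb E_{X\sim P_f^{\otimes n}}[U_f(\phi)^2]\le\frac2{n^2}\|\phi\|^2_{L^2(P_f\otimes P_f)}\le\frac3{n^2}\|\phi\|_H^2 .$$
Let $G_j(f)\in H$ represent the linear functional $\phi\mapsto m_f\,\mathbb E_{X\sim P_f^{\otimes n}}[\mathbf 1_{J=j}\,U_f(\phi)]$. Applying Cauchy–Schwarz with the event $J=j$, and then with the event $J\ne\bot$, gives
$$\|G_j(f)\|_H^2\le\frac{3m_fw_j(f)}{n^2}\qquad\text{and}\qquad\Big\|\sum_jG_j(f)\Big\|_H^2\le\frac{3m_fW(f)}{n^2}.$$
Let $G=\sum_jG_j(f_j)$. Under $\nu$ its summands are independent, and its mean is $\mathbb E\sum_jG_j(f)$. So by (4),
$$\mathbb E_\nu\|G\|_H^2\le\Big\|\mathbb E\sum_jG_j(f)\Big\|_H^2+\sum_j\mathbb E\|G_j(f)\|_H^2\le\frac{12}{n^2}.$$
Every query satisfies $(q(X)-q(P_f))^2\le4/n+U_f(q\otimes q)$ and $\|q\otimes q\|_H\le1$. Claim 3.3 now yields
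$$\mathbb E[D^2]\le\frac4n+\mathbb E_\nu\langle G,q_Y\otimes q_Y\rangle_H\le\frac{4+\sqrt{12}}n=\frac{(1+\sqrt3)^2}n .$$

**Step 3: Combining the bounds.** By Claim 3.3, the event $J=\bot$ contributes no more than the error of a query independent of the sample, which is at most $1/\sqrt n$. Since $1+\frac14+(1+\sqrt3)<4$,
$$\mathbb E|\Delta_P(q_Y)|\le\frac4{\sqrt n}+\frac{\sqrt\rho}{15}.\tag{5}$$
We have not yet used $\kappa$, so (5) holds for every key. For a $\kappa$-key, (1) and (4) give $\rho\le\kappa\,\mathbb E[m_fW(f)]\le2\kappa$. This proves part 1 of Theorem 3.2. ∎

### 3.3 Proof for the Hard Lock

Let $\varepsilon=C\sqrt{\ln(L/\delta)/n}$, so that $e^{-n\varepsilon^2}=(\delta/L)^{C^2}$. We may assume $\varepsilon<2$. Constants in $O(\cdot)$ below depend only on $\gamma$, and we choose $C$ last.

By Claim 3.3 and Hoeffding's inequality, the event that $J=\bot$ and $|\Delta_P(q_Y)|>\varepsilon$ has probability at most $2e^{-n\varepsilon^2/2}\le\delta/4$. If $\Psi>4\ln(4/\delta)$, then $\Pr[J\ne\bot]\le\pi(P)\le\delta/2$ and we are done. So assume $\Psi\le4\ln(4/\delta)$. Then (3) and Claim 3.4 give $\Gamma:=\mathbb E\,m_f^2\le\delta^{-O(1)}$.

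Put $u_j=f_j-1$. Call $Y$ *regular* if $f_j(P)\ge1/2$ for all $j$ and $|\langle u_j,u_{j'}\rangle|\le\varepsilon^2/32$ for all $j\ne j'$. Let
$$S_Y=\{j:|q_Y(P_{f_j})-q_Y(P)|>\varepsilon/2\}.$$
If $J\ne\bot$ and $|\Delta_P(q_Y)|>\varepsilon$, then one of the following three events occurs. We bound the probability of each jointly with $J\neq\bot$.

*(i) $|q_Y(X)-q_Y(P_{f_J})|>\varepsilon/2$.* Use Claim 3.3, and apply Hoeffding's inequality under $P_{f_j}^{\otimes n}$ for each fixed $y$ and $j$. The probability is at most $2L\sqrt\Gamma\,e^{-n\varepsilon^2/8}$.

*(ii) $Y$ is not regular.* Apply Markov's inequality and Claim 3.4 with $\zeta_v=-u_j(v)$, and with $\zeta_v=\pm u_j(v)u_{j'}(v)$. This gives
$$\nu(\text{not regular})\le L^2\delta^{-O(1)}e^{-n\varepsilon^2/32}.$$
By Claim 3.3 and Cauchy–Schwarz, the probability is at most $L\sqrt{\Gamma\,\nu(\text{not regular})}$.

*(iii) $Y$ is regular and $J\in S_Y$.* For regular $Y$, equation (2) gives $|\langle\bar q_Y,u_j\rangle|>\varepsilon/4$ for every $j\in S_Y$. With suitable signs,
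$$\frac{|S_Y|^2\varepsilon^2}{16}\le\Big\|\sum_{j\in S_Y}\pm u_j\Big\|^2\le\frac{|S_Y|}{\gamma^2}+\frac{|S_Y|^2\varepsilon^2}{32}.$$
So $|S_Y|\le32/(\gamma\varepsilon)^2\le n$ for large $C$. By Claim 3.3, Cauchy–Schwarz and (1), the probability is
$$\mathbb E_\nu\Big[\mathbf 1_{\text{regular}}\sum_{j\in S_Y}w_j(f_j)\Big]\le\Big(n\sum_j\mathbb E[w_j(f)^2]\Big)^{1/2}\le\sqrt{n\kappa\Gamma}.$$

For a large enough $C$, each of the three bounds is at most $\delta/4$. This proves part 2 of Theorem 3.2. ∎

## 4 Lower Bounds for Composition

We now turn statistics into keys.

**Lemma 4.1.** *Suppose a test on $N$ records satisfies $p_z(P)\le\kappa$ for all $P$ and $z$, and accepts with probability $\beta$ under some population $P_0$. Then for every $\varepsilon\in[5/\sqrt N,1]$,*
$$\operatorname{dam}_N(h,\varepsilon)\ge\frac\beta{17}\min\{1,\varepsilon/\sqrt\kappa\}.$$

*Proof.* Give each record a tag in $\mathcal U=[N^3]$. Let $J=h(X)$ if the test accepts and the tagged records are distinct, and let $J=\bot$ otherwise. This is a $\kappa$-key. Let $M$ run the soft lock with probability $\tau=\min\{1,\varepsilon/\sqrt\kappa\}$, and output a fixed symbol otherwise. By Theorem 3.2,
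$$\operatorname{err}(M)\le4/\sqrt N+\tau\sqrt\kappa/10\le\varepsilon .$$

Take the population $P_0$ with independent uniform tags. The analyst asks $s_{h(X)}$ if the lock was run, and the zero query otherwise. Condition on the sample, the key, and the lock being run. If $J=\bot$, every entry of this query has mean 0. Otherwise its entries have mean $1/16$ on the sample and 0 elsewhere, and the sample has population mass at most $N^{-2}$. The tags are distinct with probability at least $1-1/(2N)$, independently of the test. Since $N\ge25$,
$$\operatorname{err}(M,h)\ge\tau\beta\Big(1-\frac1{2N}\Big)\frac{1-N^{-2}}{16}\ge\frac{\tau\beta}{17}.\qquad∎$$

We will need two standard estimates.

**Fact 4.2.**

1. *Partition the domain into $k+1$ cells. Under any population, the probability that the cell counts equal given positive integers $c_0,\dots,c_k$ is at most $e\sqrt n/\prod_i\sqrt{2\pi c_i}$.*
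2. *A binomial variable with variance $\sigma^2$ lies in a given residue class modulo $g$ with probability at most $1/g+O(1/\sigma)$.*

*Proof.* The multinomial probability is largest when the cell masses are $c_i/n$, and Stirling's bounds then give part 1. For part 2, the binomial mass function is unimodal with maximum $O(1/\sigma)$. The probabilities of two residue classes differ by at most twice this maximum. ∎

### 4.1 Counts and Quartiles

For an attribute with values in $\{0,\dots,k\}$, let $n_i$ be the number of records with value $i$.

*Proof of Theorem 1.3.* The upper bounds follow from Claims 2.2 and 2.3 and the trivial bound of 2. For the lower bounds, apply Lemma 4.1 with $P_0$ uniform and the tests below. Each accepts with probability $1-o(1)$, and the nontrivial values of $\kappa$ come from Fact 4.2.

- For the minimum, always accept, and take $\kappa=1$.
- For one count, accept if $n_0,n_1\ge n/4$. Then $\kappa=O(n^{-1/2})$.
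- For two counts, accept if $n_0,n_1,n_2\ge n/4$. Then $\kappa=O(1/n)$.
- For the quartiles, meaning the values of ranks $\lceil n/4\rceil$ and $\lceil3n/4\rceil$, accept if all attribute values are distinct. An accepted sample with quartiles $z_1,z_2$ has prescribed counts, each $\Omega(n)$, in the cells $[1,z_1]$, $(z_1,z_2]$ and $(z_2,n^3]$. Hence $\kappa=O(1/n)$. ∎

*Proof of Theorem 1.2, part 2.* Let $\mathcal X=\{0,1,2\}$ and $g=\lfloor\min\{2^{b/2},\sqrt n\}\rfloor$. Take
$$h(X)=(n_1\bmod g,\ n_2\bmod g),$$
and accept if $n_0,n_1,n_2\ge n/4$. If some value has population mass below $1/8$, the test accepts with probability $e^{-\Omega(n)}$. Otherwise $n_1$ is binomial with variance $\Omega(n)$. So is $n_2$, conditioned on any value $n_1\le n/2$. In both cases $p_z(P)=O(g^{-2})$, using Fact 4.2.

Lemma 4.1 gives error $\Omega(\min\{1,g\varepsilon\})=\Omega(\min\{1,2^{b/2}\varepsilon\})$. The resulting algorithm is symmetric and writes at most $n$ tables of $3n^3$ entries each. ∎

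### 4.2 A Differentially Private Histogram

We use the following theorem of Dwork et al. [DFH+15a], in the form stated in [DFH+15b].

**Theorem 4.3.** *Let $X\sim P^{\otimes n}$, and let $Z$ be the output of an $\eta$-differentially private algorithm on $X$. Let $R(z)$ be sets with $\Pr[X\in R(z)]\le\delta$ for every fixed $z$. If $\eta\le\sqrt{\ln(1/\delta)/(2n)}$, then $\Pr[X\in R(Z)]\le3\sqrt\delta$.*

It follows that an $(\varepsilon,n^{-100})$-post hoc generalizing $M$, run alongside any $\eta$-private algorithm with $\eta\le\sqrt{50\ln n/n}$, remains $(\varepsilon,3n^{-50})$-post hoc generalizing. To see this, attach independent coins to the records, let $M$ use those coins, and let $R(z)$ be the set of samples on which $q_{M(X),z}$ overfits. So the order of $\eta$ in Theorem 1.4 cannot be reduced.

*Proof of Theorem 1.4.* Let $C$ be the constant of Theorem 3.2, and set
$$\delta=n^{-101},\qquad k=\lceil(101C+1)\log_2n\rceil,\qquad\mu=\frac n{k+1},\qquad g=\lfloor\sqrt\mu/2\rfloor .$$
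The domain is $\{0,\dots,k\}\times[n^3]$, and the histogram is taken over the first coordinate.

**The key.** Let $J=(\lfloor n_i/g\rfloor)_{i=1}^k$ if the records are distinct and
$$\sum_{i=0}^k|n_i-\mu|\le2(k+1)\sqrt\mu,\tag{6}$$
and let $J=\bot$ otherwise. For large $n$, condition (6) forces every $n_i\ge\mu/2$. By Fact 4.2, each count vector satisfying (6) has probability at most $e\sqrt n\,(\pi\mu)^{-(k+1)/2}\le\mu^{-k/2}$ under any population. Each key value arises from at most $g^k$ count vectors. So $J$ is a $\kappa$-key with $\kappa=2^{-k}\le\delta^C/n$.

An $\ell_1$-ball of integer radius $r$ in $\mathbb Z^k$ has at most $\binom{2k+r}r$ points. By (6), all key values lie in a ball of radius $O(k)$, so $L=2^{O(k)}=\operatorname{poly}(n)$. For a small enough constant $\alpha>0$, a ball of radius $2\alpha k$ has at most $(e+e/\alpha)^{2\alpha k}\le n$ points. We can therefore color the key values greedily with $n$ colors, so that distinct values within distance $2\alpha k$ get different colors. Give $\bot$ any color.

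**The algorithm.** Let $M$ output the hard lock and the color of $J$. It is symmetric and runs in polynomial time. Theorem 3.2 and a union bound over the $n$ colors show that it is $(O(\sqrt{\log n/n}),n^{-100})$-post hoc generalizing.

Let $\eta=C'\sqrt{\ln n/n}$, for a constant $C'$ chosen below. The Laplace histogram has the same guarantee. This follows from Hoeffding's inequality and Theorem 4.3, applied with a sufficiently small inverse polynomial failure probability.

**The attack.** Let $P$ be uniform. The left side of (6) has mean at most $(k+1)\sqrt\mu$, and changing one record changes it by at most 2. By McDiarmid's inequality, (6) fails with probability at most $e^{-(k+1)/2}$. So $J\ne\bot$ with probability $1-o(1)$.

From the noisy counts $\tilde n_i$, the analyst computes $\tilde J=(\lfloor\tilde n_i/g\rfloor)_{i=1}^k$. If the noise in cell $i$ equals $t$, then $|\tilde J_i-\lfloor n_i/g\rfloor|$ is at most the number of integers $a$ with $|a|\le|t|$ for which $g$ divides $n_i+a$. By Fact 4.2, this number has expectation $O((|t|+1)/g)$. Averaging over the noise,
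$$\mathbb E\sum_{i=1}^k\big|\tilde J_i-\lfloor n_i/g\rfloor\big|=O\Big(\frac k{\eta g}\Big)=O(k/C').$$
For large $C'$, Markov's inequality shows that the sum is at most $\alpha k$, except with probability $10^{-4}$. In that case, if $J\ne\bot$, then $J$ is the only key value of its color within distance $\alpha k$ of $\tilde J$. The analyst recovers it and asks $q=2\gamma f_J-1$.

This query equals 1 on the whole sample. At every other point it independently equals 1 with probability $\gamma$, and $-1$ otherwise. So $q(P)\le-1+4\gamma$ with probability $1-o(1)$. Altogether, $\Delta_P(q)\ge2-4\gamma>1.999$ with probability at least $1-10^{-4}-o(1)>.999$. ∎

### 4.3 General Statistics

*Proof of Theorem 1.5.* Part 3 is Lemma 4.1 with $\kappa=\varepsilon$ and error parameter $\sqrt\varepsilon$.

**Part 1.** Suppose $\operatorname{err}(M)\le\varepsilon$, and suppose an analyst $q_{y,z}$ achieves expected error $\beta$ against $(M,h)$ under a population $P_0$ on $\mathcal X\times\mathcal U$. Let $r=\lceil1/\varepsilon^2\rceil\le N$. Consider the following test on $N+r$ records from $\mathcal X$.

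1. Extend each record independently by a $\mathcal U$-part drawn from its conditional law under $P_0$. Use a fixed value where that law is undefined.
2. Call the first $N$ records $X$ and the rest $X'$. Compute $Y=M(X)$ and $q=q_{Y,h(X)}$.
3. Accept with probability $|q(X)-q(X')|/3$.

Under the marginal of $P_0$, the test accepts with probability at least $\beta/3$, by Jensen's inequality.

Under any population on $\mathcal X$, the extended records are independent draws from some population $P$. Since $X'$ is independent of $(X,Y)$,
$$3p_z\le a_z+\Pr[h(X)=z]/\sqrt r,\qquad\text{where }a_z=\mathbb E\big[\mathbf 1_{h(X)=z}|\Delta_P(q_{Y,z})|\big].$$
Lemma 2.1 gives $\sum_zc_za_z\le K_G\varepsilon$ for every unit vector $c$, so $\|a\|_2\le K_G\varepsilon$. Therefore $\|p\|_2\le(K_G+1)\varepsilon/3\le\varepsilon$, which proves the first inequality. The second holds because a test can ignore records.

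**Part 2.** Take a test on $N$ records with $\|p(P)\|_2\le\varepsilon$ for every $P$, which accepts with probability $\beta$ under $P_0$. The algorithm $M$ receives $2N$ records with tags in $[N^3]$. Call the first half $V$ and the second half $X$. It sets $J=h(V)$ if the test accepts $V$ and the records of $X$ are distinct, and $J=\bot$ otherwise. It then runs the soft lock on $X$ with this key.

Fix $P$ and an analyst. Regard $V\sim P^{\otimes N}$ as part of the coins of a key for $X$. Then $w_j(f)=p_j(P)\,m_f\,\pi(P_f)$, so (4) gives $\rho\le4\varepsilon^2$. By (5),
$$\mathbb E|q_Y(X)-q_Y(P)|\le4/\sqrt N+2\varepsilon/15 .$$
Conditioned on $V$, the density of $Y$ with respect to $\nu$ is at most $1+m_f\pi(P_f)$, evaluated at $f=f_{h(V)}$. By (4), this density has $L^2(\nu)$-norm at most 3. Cauchy–Schwarz under $P^{\otimes N}\otimes\nu$ gives
$$\mathbb E|q_Y(V)-q_Y(P)|\le3/\sqrt N .$$
Averaging over the two halves, $\operatorname{err}(M)\le3.5/\sqrt N+\varepsilon/15\le\varepsilon$.

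Finally, take $P_0$ with independent uniform tags, and let the analyst ask $s_{h(V)}$. When $J\ne\bot$, its entries have mean $1/16$ on $X$ and 0 elsewhere. As in Lemma 4.1,
$$\operatorname{err}(M,h)\ge\beta\Big(1-\frac1{2N}\Big)\Big(\frac1{32}-\frac1{16N^2}\Big)\ge\frac\beta{34}.\qquad∎$$
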